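# Markov Blankets in LWF Chain Graphs: A Moral Graph Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Javidian, Valtorta and Jamshidi on Markov blankets in Lauritzen–Wermuth–Frydenberg (LWF) chain graphs: a variable is independent of all the others given its parents, children, neighbors and complex-spouses. The statement involves every variable of the model, so it can be read off the moral graph of the whole chain graph. The proof takes a few lines, uses only the definitions, and also shows that the blanket is minimal. We then give a complete proof of the companion theorem that six discovery algorithms recover the blanket under faithfulness.

## 1 INTRODUCTION

A probabilistic graphical model records the conditional independencies of a distribution in a graph. Chain graphs (CGs) allow arrows and lines together, and so include both Bayesian networks and Markov networks. We consider their *LWF interpretation* (Lauritzen and Wermuth, 1989; Frydenberg, 1990).

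Local inference and learning rest on the *Markov blanket* of a target variable, a set that makes all remaining variables irrelevant to the target (Pearl, 1988). Javidian, Valtorta and Jamshidi (2020), hereafter JVJ, identified this set for LWF CGs in their Theorem 1. Their Theorem 3 states that six algorithms find it.

JVJ define separation through moral graphs, but prove Theorem 1 through routes. Their argument relies on the theorem that these two criteria agree (Studený, 1998; Studený and Bouckaert, 1998). It then reduces the claim to single vertices, uses induction for routes that revisit the target, and examines five configurations of edges. None of these steps is needed. Our contributions are the following.

(1) We prove Theorem 1 of JVJ from their definitions alone, together with the minimality of the blanket, which they state without proof (Section 4).

(2) We prove their Theorem 3, for which they give a sketch. This includes termination of the algorithms that interleave growing and shrinking (Section 4.1).

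(3) We check that no difficulty is hidden in the choice of definitions (Appendix A).

## 2 RELATED WORK

**Markov Blankets and Moral Graphs.** For Bayesian networks, it is classical that the blanket of a vertex is its neighborhood in the moral graph (Lauritzen, 1996, Section 3.2.2). Our proof carries this idea over to CGs, and we claim no novelty for the idea itself. JVJ note the same identity when they describe skeleton recovery, but do not use it to prove their theorem. One could also reach the moral graph by factorizing the density. However, the general theorem that gives a factorization from the Markov property assumes positivity (Frydenberg, 1990; see Studený, 1998), and we make no such assumption.

**Markov Blankets in Other Mixed Graphs.** Recent proofs for graphs with cycles and latent variables proceed by blocking paths (Xiang, 2026; Li et al., 2026). Li et al. consider the first non-collider on a path. We borrow this device in Appendix A only.

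**Correctness of Discovery Algorithms.** The grow-shrink argument is due to Margaritis and Thrun (1999). Peña et al. (2007) and Amini et al. (2022) give versions for abstract independence models with the composition property. Applying those results here would require checking their axioms and identifying the blanket, and would leave out the MBC-CSP algorithm of JVJ. We argue directly instead. The dependence in Lemma 3(b) is the one behind complex recovery in Ma et al. (2008). Our termination argument adapts the view of these algorithms as maximizing information about the target (Yu et al., 2018), with squared error in place of mutual information.

## 3 DEFINITIONS AND CONCEPTS

We use the definitions of JVJ.

Let $G=(V,E)$ be a finite graph in which two distinct vertices are joined by at most one edge, either a line $u-v$ or an arrow $u\to v$. It is a *chain graph* if no cycle containing an arrow can be traversed with all its arrows pointing forward. The *parents*, *children* and *neighbors* of $v$ are

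$$pa(v)=\{u: u\to v\},\qquad ch(v)=\{u: v\to u\},\qquad ne(v)=\{u: u-v\},$$

and $adj(v)$ is their union.

A *complex* is an induced subgraph $a\to v_1-\cdots-v_r\leftarrow b$ with $r\ge1$. Its ends $a$ and $b$ are *complex-spouses*, and $csp(a)$ is the set of complex-spouses of $a$. The *Markov blanket* of $T\in V$ is

$$\mathbf{Mb}(T)=adj(T)\cup csp(T).$$

The *moral graph* $G^m$ is the undirected graph on $V$ that joins two vertices exactly when they are adjacent or complex-spouses in $G$.

A set is *ancestral* if it contains the parents and neighbors of each of its members. We write $An(A)$ for the smallest ancestral superset of $A$, and $G_A$ for the subgraph induced by $A$. For disjoint $A,B,S\subseteq V$, we say that $S$ *c-separates* $A$ from $B$, written $A\perp\!\!\!\perp_c B\mid S$, if every path from $A$ to $B$ in $(G_{An(A\cup B\cup S)})^m$ meets $S$.

Let $P$ be a joint distribution of the variables in $V$, and let $\perp\!\!\!\perp_p$ denote conditional independence under $P$. The triple $(V,E,P)$ is an *LWF chain graph model* if the *global Markov property* holds:

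$$A\perp\!\!\!\perp_c B\mid S\ \Longrightarrow\ A\perp\!\!\!\perp_p B\mid S.$$

The model is *faithful* if the converse holds whenever $A$ and $B$ are single variables.

## 4 MARKOV BLANKETS IN LWF CHAIN GRAPHS

The last assertion of the following theorem is Theorem 1 of JVJ.

**Theorem 1.** *Let $(V,E,P)$ be an LWF chain graph model, let $T\in V$, and split $V\setminus\{T\}$ into disjoint sets $S$ and $R$. Then $T\perp\!\!\!\perp_c R\mid S$ if and only if $\mathbf{Mb}(T)\subseteq S$. In particular,*

$$T\perp\!\!\!\perp_p V\setminus(\{T\}\cup\mathbf{Mb}(T))\mid \mathbf{Mb}(T).$$

**Proof.** Since $\{T\}\cup R\cup S=V$, the separation is tested in $G^m$ itself. By definition, the vertices joined to $T$ in $G^m$ are those of $\mathbf{Mb}(T)$. If they all lie in $S$, every path from $T$ to $R$ meets $S$ at its first step. Otherwise one of them lies in $R$, and its edge to $T$ is a path that avoids $S$. For the last assertion, take $S=\mathbf{Mb}(T)$ and apply the global Markov property. ∎

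**Corollary 2.** *In a faithful model, $\mathbf{Mb}(T)$ is contained in every set $S\subseteq V\setminus\{T\}$ given which $T$ is independent of all remaining variables.*

**Proof.** Let $X\notin S\cup\{T\}$. The weak union property of conditional independence gives $T\perp\!\!\!\perp_p X\mid V\setminus\{T,X\}$. By faithfulness this is a c-separation, so $X\notin\mathbf{Mb}(T)$ by Theorem 1. ∎

**Example 1.** Let $G$ be $T\to W-Y\leftarrow X$. Then $G^m$ is the cycle $T-W-Y-X-T$, so $\mathbf{Mb}(T)=\{W,X\}$ and $T\perp\!\!\!\perp_p Y\mid\{W,X\}$. Note that $X$ is marginally independent of $T$, because $\{T,X\}$ is ancestral and spans no edge. Thus a member of the blanket need not be dependent on the target given an arbitrary candidate set.

### 4.1 Correctness of the Discovery Algorithms

Each algorithm keeps a candidate set $C\subseteq V\setminus\{T\}$. We use three terms.

- An *addition* inserts one or more new variables, at least one of which is dependent on $T$ given $C$.
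- A *deletion* removes one $X\in C$ with $T\perp\!\!\!\perp_p X\mid C\setminus\{X\}$.
- A *shrink phase* examines the members of $C$ one at a time, each at least once, and deletes those that qualify with respect to the current $C$.

Apart from the heuristics that choose among permitted moves, the six algorithms are as follows. The first five start from $C=\varnothing$.

**GS and IAMB** (Margaritis and Thrun, 1999; Tsamardinos et al., 2003) make additions until none is possible, and then run a shrink phase.

**interIAMB and fastIAMB** (Tsamardinos et al., 2003; Yaramakala and Margaritis, 2005) repeat an addition followed by a shrink phase until no addition is possible.

**fdrIAMB** (Peña, 2008) makes additions and deletions until neither is possible.

**MBC-CSP** (JVJ, Algorithm 1) first discards each variable $X$ for which its search finds a set $S_X$ with $T\perp\!\!\!\perp_p X\mid S_X$. Let $A$ be the set of surviving variables other than $T$. A discarded $X$ is restored if $T\not\perp\!\!\!\perp_p X\mid S_X\cup\{W\}$ for some $W\in A$. A shrink phase is then run on $A$ together with the restored variables.

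As usual, the *large sample limit* means that every decision about dependence is correct, that dependent variables are ranked ahead of independent ones, and that no test is skipped for lack of data. There are only finitely many independence statements, so consistent tests on i.i.d. data decide all of them correctly with probability tending to one. All variables in $V$ are observed (*causal sufficiency*).

**Lemma 3.** *In a faithful model, let $X\ne T$ and $S\subseteq V\setminus\{T,X\}$.*

*(a) If $\mathbf{Mb}(T)\subseteq S$, then $T\perp\!\!\!\perp_p X\mid S$.*

*(b) If $X\in adj(T)$, or if there is a complex $T\to v_1-\cdots-v_r\leftarrow X$ with $v_1\in S$, then $T\not\perp\!\!\!\perp_p X\mid S$.*

**Proof.** (a) By Theorem 1 and the global Markov property, $T$ is independent of all remaining variables given $S$, and $X$ is one of them.

(b) An ancestral set that contains $v_1$ also contains $v_2,\dots,v_r$. So in either case $T$ and $X$ are joined in $(G_{An(\{T,X\}\cup S)})^m$. They are therefore not c-separated by $S$, and faithfulness makes them dependent. ∎

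The next statement is Theorem 3 of JVJ.

**Theorem 4.** *For a faithful LWF chain graph model and any target $T$, each of the six algorithms stops and returns $\mathbf{Mb}(T)$ in the large sample limit.*

**Proof.**

**(1) Shrinking.** Suppose $C\supseteq\mathbf{Mb}(T)$. By Lemma 3(a), every member of $C\setminus\mathbf{Mb}(T)$ qualifies for deletion. Since $ch(T)\subseteq C$, Lemma 3(b) shows that no member of $\mathbf{Mb}(T)$ does. Hence a shrink phase started from any superset of $\mathbf{Mb}(T)$ returns $\mathbf{Mb}(T)$.

**(2) Growing.** Suppose $C$ admits no addition. Lemma 3(b) gives $adj(T)\subseteq C$. In particular $ch(T)\subseteq C$, so the same lemma gives $csp(T)\subseteq C$. Thus $C\supseteq\mathbf{Mb}(T)$. With (1), this settles GS and IAMB.

It also settles the three interleaved algorithms, provided they stop. Their final set admits no addition, so it contains $\mathbf{Mb}(T)$. Moreover, it is empty, or is the output of a shrink phase, or admits no deletion. By (1), it equals $\mathbf{Mb}(T)$.

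In MBC-CSP, Lemma 3(b) gives $adj(T)\subseteq A$. Let $X$ be a discarded complex-spouse, with complex $T\to v_1-\cdots-v_r\leftarrow X$. Then $v_1\in A$, and the same lemma shows that the test with $W=v_1$ restores $X$. So (1) applies.

**(3) Termination.** Only the interleaved algorithms could run forever, and they would then pass through a cycle of candidate sets. Such a cycle contains an addition, which inserts some $X$ into a set $C_0$ with $T\not\perp\!\!\!\perp_p X\mid C_0$. Choose an event $F$ determined by $T$ for which $P(F\mid C_0,X)$ and $P(F\mid C_0)$ are not almost surely equal, and put

$$e(C)=\mathbb{E}\big[(\mathbf 1_F-P(F\mid C))^2\big].$$

Conditional expectation is an orthogonal projection, so for $C\subseteq C'$,

$$e(C)-e(C')=\mathbb{E}\big[(P(F\mid C')-P(F\mid C))^2\big].$$

Hence deletions leave $e$ unchanged, additions never increase it, and the chosen addition strictly decreases it. This cannot happen around a cycle. ∎

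## 5 DISCUSSION AND CONCLUSION

Separation in a chain graph is awkward in general because the moral graph changes with the query. A Markov blanket query mentions every variable, so the graph is always $G^m$ and only the edges at the target matter. This is the whole proof of Theorem 1, and it applies to every globally Markov distribution, with or without a density.

The discovery algorithms need one further graphical fact: conditioning on the child at which a complex begins brings the entire complex into the ancestral set. Faithfulness enters Theorem 4 only through Lemma 3(b), so the theorem remains true if just the dependencies listed there are assumed.

## Appendix A: Other Definitions of Separation

Nothing above depends on this appendix. It shows that the blanket also separates $T$ from the remaining vertices under the two other common conventions, without appeal to the general equivalence of routes and moralization.

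**Moralization by Chain Components.** The *chain components* are the connected components that remain after all arrows are removed. Some authors form $G^m$ by joining any two vertices that send arrows into the same component. The ends of a complex have this property. The next lemma gives the converse, so the two moral graphs coincide.

**Lemma 5.** *Distinct non-adjacent vertices $a$ and $b$ that send arrows into the same chain component are complex-spouses.*

**Proof.** Take a path $a\to v_1-\cdots-v_r\leftarrow b$ with $r$ as small as possible. Since $G$ is a chain graph, every edge among the $v_i$ is a line, and every edge between $\{a,b\}$ and a $v_i$ is an arrow into $v_i$. Any chord would therefore give a shorter path of the same form. So the path is induced. ∎

**Separation by Routes.** A *route* is a walk, with repeated vertices allowed. Its *sections* are its maximal stretches without arrows, possibly single vertices. A section is a *collider* if the route has an arrow pointing into it at both ends. Under the route criterion, $S$ blocks every route that has a vertex of $S$ in a non-collider section.

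Let $T=u_0,\dots,u_n$ be a route with $u_n\notin\{T\}\cup\mathbf{Mb}(T)$. Consider the positions that lie in non-collider sections; these include $0$ and $n$. Let $k$ be the first of them with $u_k\ne T$, and let $j$ be the preceding one, so that $u_j=T$.

Two collider sections cannot be consecutive. Hence either $k=j+1$, or the route contains $T\to u_{j+1}-\cdots-u_{k-1}\leftarrow u_k$. By Lemma 5, $u_k$ is adjacent to $T$ or is a complex-spouse of $T$. So $\mathbf{Mb}(T)$ blocks the route at $u_k$.
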